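# Bikernel Analysis of Mixtures with Unequal Scales

Claude

*Autonomous unpublished manuscript*

**Abstract**

Counting the oscillations of a density bounds the number of mixture components from below, but the bound can be invalid when the components differ in scale, and it misses components that are close together. Both difficulties are addressed in a nonparametric model whose components are exit laws of one unknown, horizontally homogeneous planar diffusion. The model contains the location mixtures of every bell-shaped density. It also contains normal, Student and negative-index generalized hyperbolic mixtures with common shape parameters and arbitrary locations and scales. It is shown that a smooth $k$-component mixture $f$ in this model has at most $k$ modes after any exponential tilting, and that $Pf'-P'f$ changes sign at most $2k+\deg P-1$ times for every nonzero polynomial $P$. Every location mixture of Student, logistic or negative-index generalized hyperbolic densities attains the second bound, however small the separation and the weights. Under a geometric condition the Student and generalized hyperbolic scales may differ as well. The resulting lower confidence bound for $k$ is valid in finite samples and is never smaller than the one from multiscale mode-hunting. In the cases just named it reaches $k$ with probability tending to one.

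Keywords: mixture complexity, downcrossings, unequal scales, planar diffusion, bell-shaped densities.

## 1 Introduction

The number of components of a mixture is often the quantity of scientific interest, while little is known about their shape. One then looks for a feature of the density $f$ that cannot occur with fewer than $k$ components, and tests for its presence. In general only lower confidence bounds can be had, see [6]. The usual feature is the number of modes ([18, 8]). Walther [19] found a more sensitive one. If $f$ mixes $k$ translates of an unknown Polya frequency ($PF_\infty$) density, then $f'-\beta f$ has at most $k-1$ upcrossings through zero, for every real $\beta$ and after any amount of Gaussian smoothing. Thus two kernels, the Gauss kernel and its derivative, suffice for the inference.

This leaves two problems. The first is that the components must be translates of one another. Let $g$ be the gamma(2,1) density, which is in $PF_\infty$. The two-component mixture
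$$\tfrac1{11}\,g(x)+\tfrac1{11}\,g\big((x-1.2)/10\big)$$
has at least three modes, as its derivative alternates in sign at $0.5,\ 1.1,\ 1.25,\ 2,\ 5,\ 12$. So with unequal scales even mode-hunting will report a spurious component. The second problem is that the bound is not exact: components that are close together need not produce any upcrossing.

Results for unequal scales are available in two parametric families. A normal mixture has at most $k$ modes ([18, 5]), and a linear combination of $k$ normal densities has at most $2k-2$ zeros ([12]). For Student densities the bound on the modes is a case of a conjecture on point charges in [10]. That conjecture was recently proved in [7] and [16]; see [4] for the zeros. For a single component, [14] shows that the exit law of a horizontally homogeneous diffusion from a half-plane is bell-shaped.

This article treats the model
$$F=\sum_{j=1}^k p_jG_j,\qquad (G_1,\dots,G_k)\in\mathcal D_k, \tag{1}$$
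where the $p_j$ are probability weights and $\mathcal D_k$ is defined in section 2. Roughly, the $G_j$ are the laws of the point where a particle leaves a horizontally layered medium, for $k$ starting points. The horizontal coordinate of the starting point sets the location and its height governs the spread. The medium is common to the components but otherwise unknown. The *mixture complexity* of $F$ is the smallest $k$ for which (1) holds. The model contains that of [19] as well as the normal and Student mixtures.

The main result is that every exponential tilt of a smooth density $f$ in (1) has at most $k$ modes, and that
$$k\ \ge\ \tfrac12\big(S(Pf'-P'f)-\deg P+1\big) \tag{2}$$
for every polynomial $P\neq0$, where $S$ counts sign changes. The right side involves the same two kernels as before, and it does not refer to the medium. Yet for a large group of mixtures its maximum over $P$ *equals* $k$, with no condition on the size of the separation.

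Determinants are replaced in the proof by a count of critical points in the plane. Such counts are classical for elliptic equations ([1]), and we use the combinatorial form in [11]. A planar degree argument also underlies the treatment of the Student case in [16]. Dividing $f$ by a reference function before counting modes goes back to [17], where the reference is a normal density.

Section 2 gives the model, the oscillation bounds and a finite-sample confidence bound. Section 3 compares the procedure with mode-hunting and states when (2) is exact. The description of the model and the remaining proofs are in section 4.

## 2 Crossings for mixtures with unequal scales

A *layered Brownian motion* is a process $(X_s,Y_s)$ of the following kind. $Y$ is a birth and death chain on $\{0,\dots,N\}$. It jumps from $y\ge1$ to $y+1$ at rate $u_y\ge0$, with $u_N=0$, and to $y-1$ at rate $d_y>0$. While $Y=y$, the coordinate $X$ moves as a Brownian motion with variance $a_y\ge0$ and drift $b_y$. The *exit law* from $(t,y)$, $y\ge1$, is the law of $X$ when $Y$ first reaches $0$. For $t=0$ the characteristic functions of the exit laws satisfy
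$$\big(u_y+d_y+\tfrac12a_y\xi^2-ib_y\xi\big)\chi_y=u_y\chi_{y+1}+d_y\chi_{y-1},\qquad \chi_0=1. \tag{3}$$
This system is nonsingular: if a solution of the homogeneous system has maximal modulus at $y$, then it also does at $y-1$, and hence at $0$.

Consider all $k$-tuples of exit laws of one layered Brownian motion from $k$ starting points. We define $\mathcal D_k$ to be the closure of the set of these tuples under weak convergence. Theorem 5 in section 4 provides the following members. In each case the components may be translated separately, and they may all be convolved with a common $PF_\infty$ density.

(a) *One arbitrary bell-shaped law.* Let $\varphi_h$ be the $N(0,h^2)$ density. We call a law $G$ bell-shaped if the $m$th derivative of $\varphi_h\star G$ has exactly $m$ sign changes for all $m\ge0$ and $h>0$. This class contains $PF_\infty$ and the stable laws, see [15], where it is called weakly bell-shaped.

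(b) *Successive convolutions* $g_1,\ g_1\star g_2,\ \dots,\ g_1\star\dots\star g_k$ of $PF_\infty$ densities. Normal densities with arbitrary variances are a special case.

(c) *Generalized hyperbolic densities*
$$g_y(x)\propto e^{bx}\,(x^2+y^2)^{(2\lambda-1)/4}K_{\lambda-1/2}\Big(\sqrt{(\psi+b^2)(x^2+y^2)}\Big) \tag{4}$$
with common $\lambda<0$, $\psi\ge0$ and $b$, and arbitrary scale parameters $y>0$. For $\psi=b=0$ this is read as the Student density $\propto(x^2+y^2)^{\lambda-1/2}$. Indeed (4) is the density of $b\tau+\sqrt\tau\,\zeta$, where $\zeta$ is standard normal and $\tau$ is independent with density $\propto s^{\lambda-1}e^{-(y^2/s+\psi s)/2}$. Such a $\tau$ is the passage time from $y$ to $0$ of a Doob transform of the Bessel process of index $\lambda$, see [3].

(d) *Pearson IV densities* with a common shape and arbitrary scales. These are the exit laws of hyperbolic Brownian motion with drift, see [2].

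In the following $f$ denotes either $\varphi_h\star F$ for some $h>0$, or the density of $F$ if that is continuously differentiable. For a reference function $R$ set
$$s_R:=Rf'-R'f. \tag{5}$$
The functions considered in [19] have the signs of $s_R$ for $R(x)=e^{\beta x}$. Sign changes are always counted between strictly positive and strictly negative values, and a downcrossing is a change from $+$ to $-$.

**Theorem 1** *Let $F$ be given by (1).*

*(1) If $R(x)=e^{\beta x}$ with $\beta$ real, then $s_R$ has at most $k$ downcrossings.*

*(2) If $R$ is a nonzero polynomial, then $s_R$ has at most $2k+\deg R-1$ sign changes.*

**Proof of theorem 1:** By theorem 5(1), $\varphi_h\star F$ is again of the form (1). So we may assume that $f$ is the density of $F$.

*Step 1: Reduction to a lattice.* Consider a walk on $\mathbf Z\times\{1,\dots,N\}$ which in row $y$ jumps right, left, up and down at rates $r_y,l_y,u_y,d_y$, and which stops in row $0$. All rates are positive except for $u_N=0$.

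Given a layered Brownian motion, take
$$r_y=\frac{a_y}{2\epsilon^2}+\frac{b_y^+}{\epsilon}+1,\qquad l_y=\frac{a_y}{2\epsilon^2}+\frac{b_y^-}{\epsilon}+1,$$
add $\epsilon$ to $u_y$ for $y<N$, and multiply the horizontal coordinate by $\epsilon$. The linear system for the exit laws of this walk converges to the nonsingular system (3) as $\epsilon\to0$. Hence along some sequence $\epsilon\to0$ there are walks and $k$ starting sites such that $\sum_x\mu(x)\delta_{\epsilon x}\to F$ weakly, where $\mu$ is the mixture of the $k$ exit laws with weights $p_j$.

For a smooth $\phi\ge0$ with compact support, summation by parts gives
$$\epsilon^{-1}\sum_x\phi(\epsilon x)\big[R(\epsilon x)\mu(x+1)-R(\epsilon x+\epsilon)\mu(x)\big]\to\int\phi\,s_R .$$
So any finite pattern of strict signs of $s_R$ also occurs in the bracket for small $\epsilon$. It is therefore enough to prove the two bounds for every walk and for the sequence
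$$R(x)\mu(x+1)-R(x+1)\mu(x),\qquad x\in\mathbf Z, \tag{6}$$
where now $R(x)=\rho^x$ with $\rho>0$, or $R$ is a polynomial.

*Step 2: Two solutions of the forward equation.* Start the walk at the $j$th starting site with probability $p_j$, and let $A(x,y)$ be the expected time it spends at $(x,y)$. Then $A$ is positive and summable, and $\mu(x)=d_1A(x,1)$. Put $A=0$ in rows $0$ and $N+1$, and set $u_0=0$, $d_{N+1}=1$ and $q_y=r_y+l_y+u_y+d_y$. Then
$$q_yA(x,y)=r_yA(x-1,y)+l_yA(x+1,y)+u_{y-1}A(x,y-1)+d_{y+1}A(x,y+1) \tag{7}$$
for $1\le y\le N$, except at the starting sites, where $\ge$ holds. The same is true on $|x|\le L$ for the function $A_L$ obtained by killing the walk when $|x|>L$. For large $L$ this function is positive on that rectangle, and $A_L\uparrow A$.

Solving row by row gives a function $Z$ on rows $0,\dots,N+1$ which satisfies (7) without exception and has $Z(\cdot,0)=0$ and $Z(\cdot,1)=R$. For $R(x)=\rho^x$ it is $Z=\rho^x\eta_y(\rho)$, where $\eta_0=0$, $\eta_1=1$ and
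$$d_{y+1}\eta_{y+1}=(q_y-r_y/\rho-l_y\rho)\,\eta_y-u_{y-1}\eta_{y-1}. \tag{8}$$
At $\rho=1$ this gives $d_{y+1}\eta_{y+1}=u_y\eta_y+d_1$, so $\eta_y(1)>0$ for $1\le y\le N+1$.

For $y\ge1$ the Laurent polynomial $\eta_y$ has top degree exactly $y-1$. Hence for all but countably many $\rho$, none of these $\eta_y(\rho)$ vanishes, and $\rho^x\eta_y(\rho)/A_L(x,y)$ differs at neighboring sites of the rectangle for every large $L$. Call these $\rho$ *generic*.

*Step 3: An index count.* Take a finite connected plane graph and a function on its vertices that differs across every edge. A corner is a pair of consecutive edges at a vertex. Call it *turning* if both edges lead up or both lead down. Let $s(v)$ be the number of non-turning corners at the vertex $v$, and $t(\Phi)$ the number of turning corners of the face $\Phi$. There are twice as many corners as edges, so Euler's formula gives
$$\sum_v\big(s(v)-2\big)+\sum_\Phi\big(t(\Phi)-2\big)=-4. \tag{9}$$
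Every face has $t(\Phi)\ge2$. A vertex with a higher and a lower neighbor has $s(v)\ge2$.

Let $B=\{-L,\dots,L\}\times\{1,\dots,M\}$ with $M\le N$, and suppose that $W:=Z/A_L$ differs at neighboring sites of $B$. The *frame* consists of the sites adjacent to $B$ on the left, the top and the right, in this order. For a frame site $v'$ with neighbor $v\in B$ put
$$J(v'):=Z(v')-W(v)A_L(v').$$
Suppose that $J$ has no zeros and $\sigma$ sign changes along the frame. Merge each run of constant sign into one vertex, give it the value $+\infty$ or $-\infty$ according to that sign, and join consecutive ones of these $\sigma+1$ vertices by an edge. Together with $B$ this yields a plane graph.

If $v\in B$ is not a starting site, subtract $W(v)$ times (7) for $A_L$ from (7) for $Z$. This shows that a linear combination with positive coefficients of the numbers $W(v')-W(v)$, for neighbors $v'$ in $B$, and $J(v')$, for neighbors in the frame, is zero. Hence $v$ has a higher and a lower neighbor.

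The face below $B$ has a turning corner at each of the $\sigma+1$ new vertices, and some number $T$ of turning corners in row $1$. So (9) gives $-4\ge-2k-2(\sigma+1)+(T+\sigma-1)$, that is,
$$T\le 2k+\sigma-1. \tag{10}$$
The sequence (6), formed with $A_L$ in place of $A$, has the sign of $W(x,1)-W(x+1,1)$ for $-L\le x<L$. Thus it has at most $T$ sign changes there.

*Step 4: Polynomials.* Each of the rows $1,\dots,N+1$ of $Z$ is a polynomial of degree $\deg R$, whose leading coefficient is $\eta_y(1)$ times that of $R$. Fix a finite sign pattern of (6) and take $M=N$, so that $J=Z$ on the frame. Choose $L$ so large that the pattern persists for $A_L$ and that the real zeros of all rows lie in $(-L,L)$.

A small change of the constant term of $R$ removes any zeros of $Z$ on the frame. All sign changes of $J$ then occur in the top row, so $\sigma\le\deg R$. Adding a small multiple of $\rho^x\eta_y(\rho)$ to $Z$, with $\rho$ generic, removes the ties in $W$ and preserves all these signs. Now (10) proves part (2).

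*Step 5: Exponentials.* Suppose that (6) has $k+1$ downcrossings within a finite window. We may assume that $\rho$ is generic. For large $L$ the sequence $W(\cdot,1)$ then has at least $k+1$ local minima in the window.

If $\eta_1,\dots,\eta_{N+1}$ are all positive, take $M=N$. Then $\sigma=0$ and $T\le2k-1$, which allows only $k$ minima.

Otherwise let $M+1$ be the first index with $\eta_{M+1}<0$. Then $J$ is positive on the two sides and negative on the top, so $\sigma=2$ and $T\le2k+1$. Thus row $1$, which is flanked by the value $+\infty$ at both ends, has at most $k+1$ local minima. We show below that $\rho^{-x}A(x,1)$ is unbounded. For large $L$ the global minimum of $W(\cdot,1)$ therefore lies outside the window. This makes $k+2$ minima, a contradiction.

Assume then that $\rho^{-x}A(x,1)$ is bounded. Note that $\rho\ne1$ in the present case. For $\tilde\rho$ strictly between $1$ and $\rho$ set $\bar A_y=\sum_x\tilde\rho^{-x}A(x,y)$. This is finite for $y=1$, and hence for all $y$, because $d_{y+1}A(x,y+1)\le q_yA(x,y)$. By (7), $\bar A$ satisfies (8) at $\tilde\rho$ with $\le$ in place of equality. Induction on $y$ now gives
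$$\eta_y(\tilde\rho)>0\quad\text{and}\quad \eta_{y+1}(\tilde\rho)/\eta_y(\tilde\rho)\ge\bar A_{y+1}/\bar A_y\ge0,\qquad 1\le y\le N.$$
Letting $\tilde\rho\to\rho$ contradicts $\eta_{M+1}(\rho)<0$. □

The same count applies to signed weights and higher derivatives.

**Theorem 2** *Let $f=\varphi_h\star\sum_{j=1}^kc_jG_j$ with $h>0$, real $c_j$ and $(G_1,\dots,G_k)\in\mathcal D_k$. Then $S(f)\le2k-2$, and $S(f^{(m)})\le m(2k-1)$ for all $m\ge1$.*

As statements about sign changes, this contains the bound of [12] for normal densities, those of [4, 7, 16] for Student densities, and for $k=1$ the bell shape found in [14].

We turn to the inference. Let $X_{(1)}<\dots<X_{(n)}$ be the ordered sample from a continuous $F$. For $l-j\ge2$ and a function $R$ that is positive on $[X_{(j)},X_{(l)}]$, set
$$T_{jl}(R):=\sqrt{\frac3{l-j-1}}\ \sum_{j<i<l}\left(2\,\frac{\int_{X_{(j)}}^{X_{(i)}}R}{\int_{X_{(j)}}^{X_{(l)}}R}-1\right),\qquad c_{jl}:=\kappa_{n,\alpha}+\sqrt{2\log\frac{e(n-1)}{l-j}}. \tag{11}$$
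Here $\kappa_{n,\alpha}$ is the smallest number such that, for a uniform sample, $|T_{jl}(1)|\le c_{jl}$ holds for all $j,l$ with probability at least $1-\alpha$. For $R\equiv1$ this is the multiscale test of [8], whose coupling argument is used below.

Given $R$, mark the interval $(X_{(j)},X_{(l)})$ with $+$ if $T_{jl}(R)>c_{jl}$ and with $-$ if $T_{jl}(R)<-c_{jl}$. For $R(x)=e^{\beta x}$, also mark $(-\infty,X_{(1)})$ with $+$ if $\beta\le0$, and $(X_{(n)},\infty)$ with $-$ if $\beta\ge0$. A *pattern* for $R$ is the sequence of marks of some disjoint intervals, read from left to right. Let $\hat k$ be the largest of the following numbers:

- the number of downcrossings in a pattern for an exponential;
- $\lceil(s-\deg P+1)/2\rceil$, where $s$ is the number of sign changes in a pattern for a polynomial $P\neq0$.

**Theorem 3** *If $F$ is continuous and given by (1), then $\Pr_F(\hat k\le k)\ge1-\alpha$ for every $n\ge3$.*

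Remarks:

1. Theorem 1 of [19] is a special case. For a location mixture of a log-concave density, the smoothed function $f'/f$ tends to its supremum at $-\infty$ and to its infimum at $+\infty$. So if $f'-\beta f$ changes sign at all, it has one more downcrossing than upcrossings. With heavy tails a single component can already have an upcrossing, and this is why downcrossings are counted here.

2. The common medium cannot be dropped. Let $g_1$ and $g_2$ be the convolutions of exponential laws whose signed means are the points where the $m$th Chebyshev polynomial equals $1/2$ and $-1/2$, respectively. They differ but share their first $m-1$ moments, so they cross at least $m$ times. Convolve them with exponential laws of means $r$ and $-r$, and call the resulting $PF_\infty$ densities $f_1$ and $f_2$. Then $r(f_1+f_2)'=g_1-g_2+O(1/r)$. Thus two unrelated $PF_\infty$ components can produce arbitrarily many modes.

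3. Theorem 2 allows $4k-2$ inflection points. This is attained by placing $k-1$ very narrow normal components near the center of a wide one. So $b$ intervals of concavity certify only $(b+1)/2$ components when the scales may differ.

4. Theorem 3 holds simultaneously in $R$. One may therefore search over any subset of reference functions, even a subset chosen from the data. For exponentials the full search is finite, because $T_{jl}(e^{\beta x})$ decreases in $\beta$. We do not have an efficient algorithm for the full search over polynomials.

## 3 Comparison with mode-hunting

The choice $R\equiv1$ gives the lower confidence bound of [8] for the number of modes. All other reference functions use the same critical values. Hence $\hat k$ is at least as large as that bound on *every sample*. This is a finite-sample counterpart of the asymptotic finding in [19] that the wider search costs no power against multimodal alternatives.

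Exponential references already detect unimodal mixtures. The Cauchy mixture
$$f(x)\propto\frac1{1+x^2}+\frac{0.1}{1+25(x-1)^2}$$
increases on $(-\infty,0]$, is concave on $[0,0.2]$ and decreases afterwards. But at $x=0,\ 0.6,\ 0.9,\ 1$ the function $f'/f$ is approximately $0.01,\ -0.75,\ -0.36,\ -0.83$, so $\beta=-1/2$ gives two downcrossings.

Polynomial references can do much more. A component (4) with location $t_j$ and scale $y_j$ has singularities at $z_j=t_j+iy_j$ and $\bar z_j$. These remain distinct however much the components overlap on the real line, and they govern the error of polynomial interpolation of high degree. The following condition makes it possible to place the nodes so that all the singularities contribute equally:
$$\sum_jc_j\log|x-z_j|\ \text{ takes both signs on }\mathbf R\text{ for every real }c\ne0\text{ with }\sum_jc_j=0. \tag{12}$$

Condition (12) holds whenever the $z_j$ are distinct points of a non-vertical line. To see this, suppose the sum has one sign. It equals $-\sum c_jt_j/x+O(x^{-2})$ at infinity, so $\sum c_jt_j=0$ and hence $\sum c_jy_j=0$. But its integral is $\pi\sum c_jy_j$. So the sum vanishes identically, and $c=0$. This covers all location mixtures, all mixtures with distinct locations whose scale is an affine function of the location, and any two components with different locations.

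**Theorem 4** *Let $f=\sum_{j=1}^kp_j\,g_{y_j}(\cdot-t_j)$ with all $p_j>0$, where $g_y$ is the Student or generalized hyperbolic density (4) with $\lambda<0$, and where (12) holds. Alternatively, let $f$ be a mixture with positive weights of $k$ distinct translates of a logistic density.*

*(1) There is a polynomial $P$ with $S(Pf'-P'f)=2k+\deg P-1$. In particular, the mixture complexity of $f$ in the nonparametric model (1) is exactly $k$.*

*(2) $\Pr_f(\hat k\ge k)\to1$ as $n\to\infty$, and hence $\underline{\lim}_{n\to\infty}\Pr_f(\hat k=k)\ge1-\alpha$.*

So in these cases a procedure that knows nothing about the component family eventually finds every component, whereas mode-hunting stops at the number of modes. The theorem has limits. It gives no rate, and the sample size required for close components may be very large. It does not cover components with the same location, which violate (12). Nor does it cover normal components, which have no singularities. The bounds of section 2 remain valid in both cases.

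## 4 Appendix

**Theorem 5** *(1) If $(G_1,\dots,G_k)\in\mathcal D_k$ and $g\in PF_\infty$, then $(g,\,g\star G_1,\dots,g\star G_k)\in\mathcal D_{k+1}$.*

*(2) Let $a\ge0$, $b$ and $c$ be continuous on $(0,\infty)$. Suppose that from every $y>0$ the diffusion $Y$ with generator $\frac12\partial_y^2+c(y)\partial_y$ reaches $0$ at a finite time $\tau$, with $\int_0^\tau(a+|b|)(Y_s)\,ds<\infty$, almost surely. Let $G_y$ be the law of*
$$\int_0^\tau b(Y_s)\,ds+\Big(\int_0^\tau a(Y_s)\,ds\Big)^{1/2}\zeta$$
*for $Y_0=y$ and an independent standard normal $\zeta$. Then $(G_{y_1},\dots,G_{y_k})\in\mathcal D_k$ for all $y_1,\dots,y_k>0$.*

*(3) $\mathcal D_1$ is exactly the class of bell-shaped laws.*

Part (3) contains a version, for layered media and weak convergence, of the density statement conjectured in [14, remark 1.2].

**Proof of theorem 5:** For part (1), insert a new lowest layer with $u=a=0$, $d=1$ and drift $b$. Its own exit law is exponential with signed mean $b$, and every other exit law is convolved with this law. Every $PF_\infty$ density is a weak limit of translates of finite convolutions of such laws ([13, chapter 7]). Iterating the insertion and passing to the limit proves the claim.

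For part (2) fix $\xi$ and an interval $(\delta,D)$ that contains the $y_j$, with $\delta>0$. Let $\tau'$ be the exit time from this interval, and put
$$w(y)=E_y\Big[\exp\int_0^{\tau'}\big(i\xi b-\tfrac12\xi^2a\big)(Y_s)\,ds;\ Y_{\tau'}=\delta\Big].$$
As $D\to\infty$ and then $\delta\to0$, this tends to the characteristic function of $G_y$. By the Feynman–Kac formula, $w$ is the $C^2$ solution of
$$\tfrac12w''+cw'=\big(\tfrac12a\xi^2-ib\xi\big)w,\qquad w(\delta)=1,\quad w(D)=0.$$

Place layers on a grid of mesh $\epsilon$ from $\delta$ to $D$. Give each the local values of $a$ and $b$, and the rates $u=1/(2\epsilon^2)+c^+/\epsilon$ and $d=1/(2\epsilon^2)+c^-/\epsilon$, with $u=0$ at $D$. Let $w_\epsilon$ be the analogue of $w$ for this process. The generator of the chain converges uniformly on every $C^2$ function. Dynkin's formula, applied to a solution of $\frac12v''+cv'=-1$, shows that the mean exit times of the chain stay bounded. Applied to $w$, it then shows that $w_\epsilon-w\to0$ uniformly on the grid.

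Finally, the characteristic function of the exit law differs from $w_\epsilon$ by at most the probability of reaching $D$. That probability is $1-w_\epsilon$ at $\xi=0$, and it vanishes at the starting points as $\epsilon\to0$ and then $D\to\infty$.

For part (3), theorem 2 and Rolle's theorem show that every law in $\mathcal D_1$ is bell-shaped. For the converse we use corollary 1.9 of [15]: a bell-shaped law is the convolution of a $PF_\infty$ density or point mass with a law which, apart from a possible atom at $0$, has a density that is completely monotone in $|x|$ on each half-line. By Bernstein's theorem the second factor is a weak limit of laws with characteristic function $m(i\xi)$, where
$$m(s)=\sum_{j=1}^J\frac{w_j}{1-s\tau_j},\qquad w_j>0,\quad\sum w_j=1,$$
and the $\tau_j$ are distinct nonzero reals. By part (1) it suffices to show that these are exit laws.

The rational function $sm(s)$ has degree $J$ and maps the upper half-plane into itself. The same is then true of $-1/(sm(s))$, so
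$$-\frac1{sm(s)}=\frac a2s+b-\frac1s+\sum_l\frac{\pi_l}{s_l-s}$$
with $a\ge0$, real $b$, $\pi_l>0$, and fewer than $J$ real poles $s_l\ne0$. With $u=\sum\pi_l$ this reads
$$\big(1+u-\tfrac12as^2-bs\big)m=1+u\,\tilde m\,m,$$
where $\tilde m(s)=u^{-1}\sum\pi_l/(1-s/s_l)$ has the same form as $m$ but fewer terms. Put $m_1=m$, $m_2=\tilde m$, and continue until $u=0$. Then $\chi_y=m_1\cdots m_y$, evaluated at $i\xi$, solves (3) with all $d_y=1$. □

**Proof of theorem 2:** Let $\Delta$ be the forward difference in $x$. By the argument of step 1 above, it suffices to show that $S(\Delta^m\mu)\le m(2k-1)$ for a lattice walk, where $\mu$ and $A$ are now formed with the weights $c_j$. Fix a finite pattern of strict signs of $\Delta^m\mu$. After a small change of one weight, $A(\cdot,N)$ is not identically zero. It tends to zero at both ends, so $\Delta^{m-1}A(\cdot,N)$ has at least $m-1$ sign changes.

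By translation invariance, $\Delta^{m-1}A$ is a linear combination of the occupation functions of at most $mk$ starting sites. Let $Z$ be the same combination for the walk killed when $|x|>L$, and take $M=N$. For large $L$ the sign patterns in rows $1$ and $N$ persist. They also survive a small change of one coefficient that makes $Z$ free of zeros on $B$, and division by $\rho^x\eta_y(\rho)$ for $\rho$ near $1$. Choose such a $\rho$ for which $\eta_1,\dots,\eta_{N+1}$ are positive and $W:=Z/(\rho^x\eta_y(\rho))$ differs at neighboring sites of $B$.

Now $W=0$ on the whole frame, which we merge into a single vertex $v_0$. By (7), the value of $W$ at any site of $B$ other than a starting site is a weighted average of the neighboring values. Let $\Phi$ be the face below $B$, let $T$ be its number of turning corners in row $1$, and let $\sigma\ge m-1$ be the number of sign changes of $W$ along the left, top and right edges of $B$.

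The corner of $\Phi$ at $v_0$ counts in exactly one of $s(v_0)$ and $t(\Phi)$. Hence $s(v_0)+t(\Phi)=T+\sigma+1$, and (9) gives $T+\sigma+1\le2mk$. So $T\le m(2k-1)$, and the pattern has at most $T$ sign changes. The bound on $S(f)$ follows from the case $m=1$ by Rolle's theorem, since $f$ vanishes at $\pm\infty$. □

**Proof of theorem 3:** Let $T^U_{jl}$ be the statistic (11) for $R\equiv1$ and the uniform sample $F(X_i)$. With probability at least $1-\alpha$ we have $|T_{jl}^U|\le c_{jl}$ for all $j,l$. Assume this event, and fix any $R$ and any pattern for it.

If $(a,b)=(X_{(j)},X_{(l)})$ is marked $+$, then $T_{jl}(R)>T^U_{jl}$. So some observation $x\in(a,b)$ satisfies
$$\frac{\int_a^xR}{\int_a^bR}>\frac{F(x)-F(a)}{F(b)-F(a)}.$$
As $F$ is continuous, this remains true for the distribution function of $f=\varphi_h\star F$ when $h$ is small. The opposite weak inequality would hold if $f/R$ were nonincreasing on $(a,b)$. Hence $s_R>0$ somewhere in $(a,b)$.

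Intervals marked $-$ are treated likewise. The marks on the two unbounded intervals are also signs taken by $s_R$, because the positive function $e^{-\beta x}f(x)$ tends to zero at the end in question. Thus for small $h$ the whole pattern occurs among the signs of $s_R$, and theorem 1 gives $\hat k\le k$. □

**Proof of theorem 4:** In the logistic case we may take $g(x)=1/(4\cosh^2(x/2))$ and $z_j=t_j+i\pi$, so that (12) holds as well. By (12) the $t_j$ are distinct. We use three properties of $f$:

- It extends holomorphically to the plane cut vertically upwards from each $z_j$ and downwards from each $\bar z_j$.
- It grows at most polynomially away from any fixed neighborhood of the cuts. For (4) this follows from $\mathrm{Re}\sqrt{z^2+y^2}\ge|\mathrm{Re}\,z|$.
- $f(z_j-iv)\sim C_jv^{-\gamma}$ as $v\to0$ in any sector $|\arg v|\le\pi-\delta$, where $C_j\ne0$. Here $\gamma=1/2-\lambda$ for (4) and $\gamma=2$ for the logistic density.

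*Choice of nodes.* By (12) the vectors $(\log|z_j-x|-\log|z_k-x|)_{j<k}$, $x\in\mathbf R$, lie in no closed half-space through the origin. So they generate $\mathbf R^{k-1}$ as a convex cone. Starting from any $2k$ distinct points and adding others, we find distinct reals $x_1,\dots,x_m$, $m\ge2k$, and weights $w_l>0$ such that $\sum_lw_l\log|z_j-x_l|$ does not depend on $j$.

The vectors $(1/(z_j-x_l))_{j\le k}$ span $\mathbf C^k$ over $\mathbf R$, because for complex $e\neq0$ the function $\mathrm{Re}\sum_je_j/(z_j-x)$ has at most $2k-1$ real zeros. So there are real linear forms $\ell_l$ on $\mathbf C^k$ with
$$-\sum_l\frac{w_l\,\ell_l(\theta)}{z_j-x_l}=\theta_j,\qquad 1\le j\le k.$$
For a large integer $N$ put
$$\omega_\theta(z)=\prod_l\big(z-x_l-\ell_l(\theta)/N\big)^{\lfloor Nw_l\rfloor}.$$
As $N\to\infty$ we have, locally uniformly in $\theta$ and $v$,
$$\frac{\omega_\theta(z_j)}{\omega_0(z_j)}\to e^{\theta_j},\qquad\frac{\omega_\theta(z_j)}{\omega_\theta(z_j-iv/N)}\to e^{\beta_jv},\qquad\beta_j:=\sum_l\frac{iw_l}{z_j-x_l},$$
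and $\mathrm{Re}\,\beta_j>0$. By the choice of the $w_l$, the ratios $\omega_0(z_j)/|\omega_0(z_1)|$ stay bounded away from $0$ and $\infty$. Pass to a subsequence along which they converge.

*Divided differences.* For a fixed real polynomial $Q$, the divided difference of $Qf$ at the zeros of $\omega_\theta$ is
$$\Lambda_\theta(Q)=\frac1{2\pi i}\oint \frac{Qf}{\omega_\theta}\,dz .$$
We evaluate it by singularity analysis, as in [9]. For large $N$ the contour can be replaced by one loop around each cut, and the lower loops contribute the conjugates of the upper ones. In the coordinate $z=z_j-iv$, let the $j$th loop consist of the arc $|v|=1/N$, $|\arg v|\le\pi-\delta$, the two segments $\arg v=\pm(\pi-\delta)$, $1/N\le|v|\le\delta$, and two vertical half-lines going up from their ends.

For a small fixed $\delta$ there is a $c>0$ such that $|\omega_\theta(z)/\omega_\theta(z_j)|\ge e^{cN|v|}$ on the segments. Every factor of $\omega_\theta$ increases in modulus along the half-lines, and a fixed number of factors absorbs the growth of $Qf$. So the half-lines contribute $O(e^{-c\delta N}/|\omega_\theta(z_j)|)$.

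On the rest of the loop replace $v$ by $v/N$ and use dominated convergence. The limit is a nonzero constant times $Q(z_j)$ times Hankel's integral
$$\frac1{2\pi i}\int v^{-\gamma}e^{\beta_jv}\,dv=\frac{\beta_j^{\gamma-1}}{\Gamma(\gamma)}\neq0.$$
Therefore, locally uniformly in $\theta$,
$$N^{1-\gamma}\,|\omega_0(z_1)|\,\Lambda_\theta(Q)\ \to\ 2\,\mathrm{Re}\sum_jB_je^{-\theta_j}Q(z_j), \tag{13}$$
with constants $B_j\ne0$ that do not depend on $Q$ or $\theta$.

*Choice of $\theta$.* Take $Q=1,x,\dots,x^{2k-1}$. The right side of (13) then defines a map $\mathbf C^k\to\mathbf R^{2k}$. It is a local diffeomorphism, since the Vandermonde matrix of the $2k$ points $z_j,\bar z_j$ is nonsingular. It takes the value $(0,\dots,0,1)$ where $B_je^{-\theta_j}=1/\Pi'(z_j)$, with $\Pi(z)=\prod_j(z-z_j)(z-\bar z_j)$. By Brouwer's theorem, every continuous map that is uniformly close to it on a small ball around that point also takes this value.

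This applies to the left side of (13) for a large fixed $N$. It still applies after each multiple node is split into distinct nodes by sufficiently small fixed shifts. We obtain $D$ distinct real nodes, where $D=\deg\omega_\theta$, at which the divided difference of $Qf$ vanishes whenever $\deg Q\le2k-2$.

Let $P$ be the polynomial of degree less than $D$ that interpolates $f$ at these nodes. It is nonzero because $f>0$. If $\deg P>D-2k$, then the divided difference for $Q=x^{D-1-\deg P}$ would vanish and also equal the leading coefficient of $P$. Hence $\deg P\le D-2k$.

The analytic function $P/f-1$ is not identically zero and has at least $D$ zeros. In each gap between consecutive zeros its derivative takes opposite signs near the two ends, and $P>0$ there. So $s_P=-f^2(P/f)'$ has at least $D-1\ge2k+\deg P-1$ sign changes, even when restricted to $\{P>0\}$. Together with theorem 1 this proves part (1).

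For part (2) choose $2k+\deg P$ disjoint compact intervals of positive length in $\{P>0\}$ on which $s_P$ has constant, alternating signs. On each of them $f/P$ is strictly monotone. Let $X_{(j)}$ and $X_{(l)}$ be the extreme observations in one of these intervals. By the law of large numbers, $T_{jl}(P)/\sqrt n$ converges to a nonzero constant with the sign of $s_P$ on that interval.

On the other hand, $T^U_{jl}$ is a normalized sum of independent variables that are uniform on $[-1,1]$. Hoeffding's inequality and a union bound give $\max_{j,l}c_{jl}\le C\sqrt{\log n}$. So with probability tending to one, $P$ has a pattern with $2k+\deg P-1$ sign changes, and then $\hat k\ge k$. The last assertion follows from theorem 3. □

## References

[1] Alessandrini, G. and Magnanini, R. (1992). The index of isolated critical points and solutions of elliptic equations in the plane. *Ann. Scuola Norm. Sup. Pisa* **19**, 567–589

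[2] Baldi, P., Casadio Tarabusi, E., Figà-Talamanca, A. and Yor, M. (2001). Non-symmetric hitting distributions on the hyperbolic half-plane and subordinated perpetuities. *Rev. Mat. Iberoamericana* **17**, 587–605

[3] Barndorff-Nielsen, O., Blæsild, P. and Halgreen, C. (1978). First hitting time models for the generalized inverse Gaussian distribution. *Stoch. Proc. Appl.* **7**, 49–54

[4] Binyamini, G., Kiro, A., Logunov, A., Novikov, D. and Zakharov, D. (2026). Estimating the number of real zeros of linear combinations of radicals of polynomials. arXiv:2609.02871

[5] Carreira-Perpiñán, M.Á. and Williams, C.K.I. (2003). On the number of modes of a Gaussian mixture. *Lecture Notes in Computer Science* **2695**, 625–640

[6] Donoho, D.L. (1988). One-sided inference about functionals of a density. *Ann. Stat.* **16**, 1390–1420

[7] Duan, X. (2026). Critical points of line restrictions of signed point-charge potentials. arXiv:2608.28376

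[8] Dümbgen, L. and Walther, G. (2008). Multiscale inference about a density. *Ann. Stat.* **36**, 1758–1785

[9] Flajolet, P. and Odlyzko, A. (1990). Singularity analysis of generating functions. *SIAM J. Discrete Math.* **3**, 216–240

[10] Gabrielov, A., Novikov, D. and Shapiro, B. (2007). Mystery of point charges. *Proc. London Math. Soc.* **95**, 443–472

[11] Glass, L. (1973). A combinatorial analog of the Poincaré index theorem. *J. Combin. Theory B* **15**, 264–268

[12] Kalai, A.T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *Proc. 42nd ACM Symp. on Theory of Computing*, 553–562

[13] Karlin, S. (1968). *Total Positivity, Vol. I.* Stanford University Press

[14] Kwaśnicki, M. (2025). Poisson kernels on the half-plane are bell-shaped. arXiv:2501.16068

[15] Kwaśnicki, M. and Simon, T. (2022). Characterisation of the class of bell-shaped functions. *Math. Z.* **301**, 2659–2683

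[16] Oliveira, G. (2026). Critical points of point charge potentials along lines. arXiv:2609.00336

[17] Roeder, K. (1994). A graphical technique for determining the number of components in a mixture of normals. *J. Amer. Statist. Assoc.* **89**, 487–495

[18] Silverman, B.W. (1981). Using kernel density estimates to investigate multimodality. *JRSS B* **43**, 97–99

[19] Walther, G. (2003). Bikernel mixture analysis. In *Industrial Mathematics and Statistics* (J.C. Misra, ed.), chapter 18. Narosa
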